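# The Minimax Error Distribution of Off-policy Evaluation in Contextual Bandits, up to Universal Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation with a known context distribution, known policies, and known bounds on the conditional mean and variance of the reward. Wang, Agarwal and Dudík found the minimax mean squared error (MSE) of this problem when the sample is large and contexts rarely repeat. We determine the minimax probability of an error of any given size, up to universal constant factors in the size and in the probability. The formula holds for every sample size and context distribution. It needs no overlap and no moment condition on the importance weights, and one estimator attains it at all confidence levels. If no context-action pair has logging probability above 1/2, one prior is least favorable at all levels. The estimator is then minimax, up to constant rescalings, for every continuous nondecreasing loss of the absolute error.

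## 1 Introduction

A contextual bandit log records a series of contexts, the action taken in each, and the reward of that action. *Off-policy evaluation* uses a log produced by a *logging policy* to estimate the expected reward of a *target policy*. A hospital, for example, may wish to assess a new treatment rule from its past records. It then needs to know how often the assessment will be badly wrong, as well as how accurate it is on average.

The standard estimators are inverse propensity scoring (IPS) [5] and its doubly robust variant [6]. Building on Li et al. [2], Wang, Agarwal and Dudík [1] showed that the minimax MSE has order $\mathbb E_\mu[\rho^2(\sigma^2+R_{\max}^2)]/n$, which IPS attains. Their theorem requires a large sample and a diffuse context distribution. In its full version, the lower bound assumes weighted moments of order above two, and its $R_{\max}$ term counts only pairs of probability $O(1/(n\log n))$. Ma et al. [3] found the MSE at all sample sizes for finitely many arms with bounded rewards and no separate variance bound. Mou et al. [4] gave local MSE bounds under moment and sample size conditions. Modified versions of IPS satisfy sub-Gaussian upper bounds [7, 8].

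These results leave open how small the probability of a large error can be made on a given problem. This is the minimax quantile question in the sense of [14]. Our contributions are as follows:

1. We give matching upper and lower bounds on this probability for the reward class of [1], at every sample size and for every context distribution. The probability is matched within a constant factor, which is stronger than matching its logarithm.
2. We construct one estimator that attains the bound for all error sizes at once.
3. When no pair has logging probability above 1/2, we construct one prior that certifies the bound for all error sizes at once. This extends the minimax analysis from squared error to general losses.

**Symbols and notations.** A pair $z=(x,a)$ lies in a standard Borel space $\mathcal Z$. We write $\mu$ and $\pi$ for the laws of $z$ when $x\sim\mathcal D_x$ and $a$ follows the logging or the target policy. The importance weight is $\rho=d\pi/d\mu$, with $\rho=\infty$ on a $\mu$-null set carrying the singular part of $\pi$. We set $\infty\cdot0=0$. The data are $n$ independent draws $z_i\sim\mu$, $r_i\sim\mathcal D(\cdot|z_i)$, and the value is $v^\pi=\mathbb E_\pi[r]$. The letters $c,C$ denote positive universal constants, and $\asymp$ is equality up to such constants.

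## 2 Main results

This section states the results and describes the estimator. The appendices contain the proofs.

### 2.1 The limit of model-free evaluation at every confidence level

As in [1], an *instance* consists of $\mathcal D_x$, the two policies, and maps $\sigma,R_{\max}:\mathcal Z\to[0,\infty)$. Estimators may depend on the instance. The worst case is taken over

$$\mathcal R(\sigma,R_{\max})=\{\mathcal D:\ 0\le \mathbb E_{\mathcal D}[r|z]\le R_{\max}(z),\ \operatorname{Var}_{\mathcal D}[r|z]\le\sigma^2(z)\text{ for all }z\}.$$

We assume throughout that $\mathbb E_\pi[R_{\max}]<\infty$, so that all values are finite.

Put $h=R_{\max}/2$. Let $N_z$ be the number of appearances of $z$ in the log, and set

$$p_z=\mu(\{z\}),\quad m_z=np_z,\quad q_z=(1-p_z)^n,\quad H_z=\pi(\{z\})h(z),\quad S_z=\pi(\{z\})\sigma(z).$$

Call $z$ *frequent* if $m_z>1/2$ and *rare* otherwise. The frequent pairs form a finite set $\mathcal F$. Let $s^2=\sigma^2+h^2\mathbf 1(z\notin\mathcal F)$.

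An error of size $\varepsilon$ can come from a single frequent pair. This is measured by

$$T(\varepsilon)=\sum_{z\in\mathcal F:\,H_z>\varepsilon}g_z(\varepsilon),\qquad g_z(\varepsilon)=\mathbb E\Big[(1+\varepsilon^2/S_z^2)^{-\lceil N_z/2\rceil}\Big],$$

where $g_z=q_z$ if $S_z=0$. Note that always $g_z\ge q_z$.

The error can also accumulate over many pairs. This is measured by

$$\Psi_\varepsilon(t)=\mathbb E_\pi\Big[\min\Big\{th,\frac{t^2\rho s^2}{n}\Big\}\Big]+\sum_{z\in\mathcal F:\,H_z\le\varepsilon}\psi_z(t),\qquad \psi_z(t)=\log\big(1+q_z(\cosh(tH_z)-1)\big).$$

With $\sup\emptyset=0$, define

$$L(\varepsilon)=\varepsilon\cdot\sup\{t>0:\Psi_\varepsilon(t)\le t\varepsilon\},\qquad F(\varepsilon)=\min\big\{1,\ T(\varepsilon)+e^{-L(\varepsilon)}\big\}.$$

**Theorem 1 (Minimax error distribution).** *There are universal constants $c,C>0$ such that the following hold for every instance and every $n\ge1$.*

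*(a) There is one estimator $\hat v_*$ such that, for all $\varepsilon>0$,*
$$\sup_{\mathcal D\in\mathcal R(\sigma,R_{\max})}\mathbb P\big(|\hat v_*-v^\pi|>C\varepsilon\big)\le C\,F(\varepsilon).$$

*(b) For every $\varepsilon>0$ and every estimator $\hat v$,*
$$\sup_{\mathcal D\in\mathcal R(\sigma,R_{\max})}\mathbb P\big(|\hat v-v^\pi|>c\varepsilon\big)\ge c\,F(\varepsilon).$$

*(c) If $p_z\le1/2$ for all $z$, there is one prior $\Pi$ on $\mathcal R(\sigma,R_{\max})$ such that $\mathbb P_\Pi(|\hat v-v^\pi|>c\varepsilon)\ge cF(\varepsilon)$ for all $\varepsilon>0$ and all $\hat v$.*

Integrating (a) and (c) over $\varepsilon$ gives the next result.

**Corollary 1 (General losses).** *Suppose $p_z\le1/2$ for all $z$. Let $\phi$ be continuous and nondecreasing with $\phi(0)=0$, and put $\Phi=\int_0^\infty F\,d\phi$. Then*
$$\sup_{\mathcal D}\mathbb E\,\phi\big(|\hat v_*-v^\pi|/C\big)\le C\Phi,\qquad \inf_{\hat v}\sup_{\mathcal D}\mathbb E\,\phi\big(|\hat v-v^\pi|/c\big)\ge c\Phi.$$
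*In particular, $\hat v_*$ attains the minimax $L^k$ error for all $k\ge1$, within a factor independent of $k$.*

The condition on $p_z$ cannot simply be deleted. Take a single pair, $n=1$ and $\sigma=1$. The minimax MSE is at most 1, whereas $\int 2\varepsilon F(\varepsilon)\,d\varepsilon\ge\log(1+h^2)$. For squared error, the following formula holds without the condition.

**Corollary 2 (MSE).** *For every instance and every $n\ge 1$, the minimax MSE satisfies*
$$R_n\asymp \omega_n^2+\sum_{z\in\mathcal F}q_zH_z^2,\qquad \omega_n^2=\inf_{\Omega\subseteq\mathcal Z}\Big\{\big(\mathbb E_\pi[h\mathbf 1_\Omega]\big)^2+\frac1n\mathbb E_\pi[\rho s^2\mathbf 1_{\Omega^c}]\Big\}.$$

**Comparison with the known rate.** If $\mathcal D_x$ has no atoms, then $\mathcal F$ is empty. If also $R_{\max}>0$ and $\mathbb E_\pi[\rho s^2]<\infty$, then $\pi(\Omega)\to0$ for near-optimal sets $\Omega$. Hence $n\omega_n^2\to\mathbb E_\mu[\rho^2(\sigma^2+R_{\max}^2/4)]$, which is the rate of [1].

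**Between contextual and multi-armed bandits.** Take $K$ equally likely pairs with $2\le K<2n$. Let $\pi=\mu$, $h\equiv1$ and $\sigma$ be constant, and put $q=(1-1/K)^n$. For $1/K\le\varepsilon\le1/2$ we have $T(\varepsilon)=0$ and

$$L(\varepsilon)\asymp\min\Big\{\frac{n\varepsilon^2}{\sigma^2},\ K\varepsilon\log\Big(1+\frac\varepsilon q\Big)\Big\}.\tag{1}$$

With little noise, the optimal tail is therefore Gaussian for $\varepsilon\le q$ and of Poisson type beyond. With no noise and $\varepsilon<1/K$, we get $F(\varepsilon)=\min\{1,Kq\}$.

**Comparison with convex models.** Over convex classes, two-point testing determines the difficulty of estimating a linear functional [9, 10, 11]. Recent examples are the exact error exponents for moment classes in [12] and the MSE bounds for binary rewards in [13]. Polyanskiy and Wu [11] also treat separable functionals under squared loss.

The variance constraint makes our class nonconvex, and this matters in the example above. With $\sigma=0$, two reward laws whose values differ by $2\varepsilon$ can be distinguished with error probability at most $e^{-n\varepsilon}$. This is far below the true error probability when $K=n$ and $n^{-1/2}\le\varepsilon\ll1$. The convex hull, on the other hand, contains noisy binary rewards, so it misses the gain in (1) when $n\gg K$.

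### 2.2 Estimation by switching among three rules

We first build an estimator for one confidence level. Like SWITCH [1], it treats different pairs by different rules. Center the rewards as $y=r-h(z)$. Since $\mathbb E_\pi[h]$ is known, it suffices to estimate $v=\mathbb E_\pi[y]$. At a frequent pair, the scaled reward $Y=\pi(\{z\})y$ has mean $\theta_z\in[-H_z,H_z]$ and variance at most $S_z^2$.

Fix $\varepsilon>0$ and $j\ge1$, and put $t=j/\varepsilon$. At a frequent pair, define a pilot estimate $\tilde\theta_z$. It is the median of means of Lemma 1 if $H_z>\varepsilon$ and $N_z\ge1$, and 0 otherwise. At most one pair has $p_z>1/2$. We call it *dominant* and estimate its contribution by its pilot. The other pairs are handled as follows.

1. **Midpoint imputation.** Estimate by 0 the contribution of the pairs with $th\le t^2\rho s^2/n$. Do the same for frequent pairs with $8m_z/t\le H_z\le\varepsilon$.
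2. **Clipped IPS.** For each observation at a remaining rare pair, add $\rho(z_i)y_i/n$, clipped to $[-1/t,1/t]$.
3. **Clipped averages.** At each remaining frequent pair, put $B_z=20m_z/t$. Clip the scaled rewards to $[\tilde\theta_z-2B_z,\tilde\theta_z+2B_z]$ and let $W_z$ be their average, with $W_z=0$ if $N_z=0$. Add $\gamma_zW_z$, where $\gamma_z=1/(1-q_z)$ if $H_z\le\varepsilon$ and $\gamma_z=1$ otherwise.

Call the total $\hat v_{\varepsilon,j}$.

**Theorem 2.** *There is a universal constant $C_1$ such that, if $j\ge1$ and $F(\varepsilon)\le e^{-j}$, then*
$$\sup_{\mathcal D}\mathbb P\big(|\hat v_{\varepsilon,j}-v|>C_1\varepsilon\big)\le C_1e^{-j}.$$

**Removing the confidence parameter.** We obtain $\hat v_*$ by intersecting the resulting confidence intervals over $j$, a device used by Devroye et al. [16].

Other ingredients also have precedents. The division of a tail into a largest term and a truncated sum follows Hitczenko and Montgomery-Smith [15]. Lee and Valiant [17] refine a median of means on the same sample. McAllester and Ortiz [18] control unseen outcomes through negative association. The use of random deterministic rewards as a prior on rare pairs comes from [1].

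## 3 Conclusion

For the reward class of [1], we determined the minimax error distribution up to universal constants, with no restriction on the sample size, the overlap or the context distribution. It is governed by failures at single pairs and by errors accumulated over many pairs. The constants in our proofs are large. The estimator also uses $\mathcal D_x$, $\mu$, $\sigma$ and $R_{\max}$, as the minimax problem of [1] permits. Sharp constants and adaptation to these quantities are not addressed here.

## References

[1] Y.-X. Wang, A. Agarwal and M. Dudík. Optimal and adaptive off-policy evaluation in contextual bandits. Extended abstract, 2016; full version in *ICML*, 2017, arXiv:1612.01205.

[2] L. Li, R. Munos and C. Szepesvári. Toward minimax off-policy value estimation. *AISTATS*, 2015.

[3] C. Ma, B. Zhu, J. Jiao and M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

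[4] W. Mou, M. J. Wainwright and P. L. Bartlett. Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

[5] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.

[6] M. Dudík, D. Erhan, J. Langford and L. Li. Doubly robust policy evaluation and optimization. *Statistical Science*, 2014.

[7] A. M. Metelli, A. Russo and M. Restelli. Subgaussian and differentiable importance sampling for off-policy evaluation and learning. *NeurIPS*, 2021.

[8] O. Sakhi, I. Aouali, P. Alquier and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. arXiv:2405.14335.

[9] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

[10] A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 2009.

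[11] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[12] B. P. G. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

[13] K. Shahnazari. The information cost of finite-alphabet policy evaluation. arXiv:2612.27533.

[14] T. Ma, K. A. Verchand and R. J. Samworth. High-probability minimax lower bounds. arXiv:2406.13447.

[15] P. Hitczenko and S. Montgomery-Smith. Measuring the magnitude of sums of independent random variables. *Annals of Probability*, 2001.

[16] L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 2016.

[17] J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. *FOCS*, 2021.

[18] D. McAllester and L. Ortiz. Concentration inequalities for the missing mass and for histogram rule error. *JMLR*, 2003.

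[19] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 1983.

[20] L. Dümbgen and J. A. Wellner. The density ratio of Poisson binomial versus Poisson distributions. *Statistics & Probability Letters*, 2020.

[21] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.

[22] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Preliminaries

The ratio $\Psi_\varepsilon(t)/t$ is continuous and nondecreasing on $(0,\infty)$. For the terms $\psi_z$ this follows from convexity and $\psi_z(0)=0$. Hence, for $t>0$,

$$\Psi_\varepsilon(t)\le t\varepsilon\iff t\varepsilon\le L(\varepsilon).\tag{2}$$

Since $\psi_z(t)\le tH_z$, we have $L(\varepsilon)=\infty$ and $F(\varepsilon)=0$ whenever $\varepsilon\ge2\mathbb E_\pi[h]$.

For a prior $\Pi$, write $\mathrm{err}(\Pi,\varepsilon)=\inf_{\hat v}\mathbb P_\Pi(|\hat v-v|>\varepsilon)$. For a mixture of priors, this is at least the weight of any component times that component's error. Our priors set $y\equiv0$ on all pairs not mentioned.

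We use three standard facts.

- **Negative association** [19]. If the functions $\varphi_z\ge0$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod_z\varphi_z(N_z)\le\prod_z\mathbb E\varphi_z(N_z)$.
- **Testing** [22, Chapter 2]. The average error of any test between $P$ and $Q$ is at least $\frac14(\int\sqrt{dP\,dQ})^2\ge\frac14e^{-\mathrm{KL}(P\|Q)}$.
- **Change of measure.** By data processing, if $Q(E)>0$ then
$$P(E)\ge\exp\big(-(\mathrm{KL}(Q\|P)+\log2)/Q(E)\big).\tag{3}$$

**Lemma 1.** *Given $\varepsilon>0$ and $k\ge1$ i.i.d. variables with mean $\theta$ and variance at most $S^2$, a suitable median of means $\tilde\theta$ satisfies*
$$\mathbb P(|\tilde\theta-\theta|>10\varepsilon)\le8(1+\varepsilon^2/S^2)^{-\lceil k/2\rceil}.$$

*Proof.* The case $S=0$ is trivial, so let $u=\varepsilon/S$. If $u\ge1$, take the sample median. It fails only if $\lceil k/2\rceil$ observations deviate by more than $10\varepsilon$. By Chebyshev's inequality, this has probability at most $2^k(100u^2)^{-\lceil k/2\rceil}\le(1+u^2)^{-\lceil k/2\rceil}$.

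If $u<1$, use $d=\lfloor k/\lceil u^{-2}\rceil\rfloor\ge ku^2/2-1$ blocks of size $\lceil u^{-2}\rceil$, and output 0 if $d=0$. Each block mean deviates by more than $10\varepsilon$ with probability at most $1/100$. Their median fails with probability at most $5^{-d}\le5(1+u^2)^{-k/2}\le8(1+u^2)^{-\lceil k/2\rceil}$. ∎

After removing the dominant pair, if any, partition $\mathcal Z$ into at most three *groups* of $\mu$-mass at most 1/2. To do so, start with any finite partition into sets of mass at most 1/2, and merge the two lightest while four or more remain. In the *Poisson model* for a group $G$ of mass $\alpha$, the number of observations in $G$ is $J'\sim\mathrm{Poi}(n\alpha)$ instead of $J\sim\mathrm{Bin}(n,\alpha)$. The data at distinct pairs are then independent.

**Lemma 2.** *(i) An event determined by the observations in a group has probability at most twice its probability in the Poisson model.*

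*(ii) If $\Pi$ varies the rewards only inside one group, then $\mathrm{err}(\Pi,\varepsilon)\ge\frac14\mathrm{err}^{\rm Poi}(\Pi,\varepsilon)^8$.*

*Proof.* Part (i) follows from the bound $\mathbb P(J=k)\le\mathbb P(J'=k)/(1-\alpha)$ of [20].

For (ii), the Bayes error given $k$ observations in $G$ is nonincreasing in $k$. It is thus a mixture of the zero function and the functions $\mathbf 1(k\le i)$, $0\le i\le\infty$. By Jensen's inequality it suffices to prove $\mathbb P(J\le i)\ge\frac14\mathbb P(J'\le i)^8$.

This is trivial for $i\ge n$. For $i<n$, the law $Q=\mathrm{Bin}(n,i/n)$ has median $i$ [21], which settles the case $i\ge n\alpha$. Otherwise put $d=n\alpha-i>0$. The chi-square bound gives $\mathrm{KL}(Q\|\mathrm{Bin}(n,\alpha))\le2d^2/(n\alpha)$. By (3), $\mathbb P(J\le i)\ge\frac14e^{-4d^2/(n\alpha)}$. The Chernoff bound $\mathbb P(J'\le i)\le e^{-d^2/(2n\alpha)}$ finishes the proof. ∎

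**Lemma 3.** *Let $X_i\in\{-b_i,0,b_i\}$ be finitely many independent variables with nonnegative means summing to $A>0$. If $0\le b_i\le A/8$ for all $i$, then $\mathbb P(\sum_iX_i>A/2)\ge1/4$.*

*Proof.* Discard the terms with $b_i=0$. Generate $X_i$ by forcing it to equal $b_i$ with probability $\mathbb EX_i/b_i$, and otherwise drawing it from a symmetric law. The sum of the forced terms has mean $A$ and variance at most $A^2/8$, so it exceeds $A/2$ with probability at least 1/2. Given the forced set, the remaining sum is symmetric. ∎

## B Proofs of the upper bounds

### B.1 Proof of Theorem 2

The hypothesis gives $T(\varepsilon)\le e^{-j}$ and, by (2), $\Psi_\varepsilon(t)\le j$. Let $\mathcal E$ be the event that every frequent pair with $H_z>\varepsilon$ has $N_z\ge1$ and $|\tilde\theta_z-\theta_z|\le10\varepsilon$. Conditioning on the counts and applying Lemma 1 gives $\mathbb P(\mathcal E^c)\le8T(\varepsilon)\le8e^{-j}$. On $\mathcal E$, the dominant pair contributes an error of at most $10\varepsilon$.

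Every other frequent pair has $e^{-2m_z}\le q_z\le e^{-1/2}$, so $\gamma_z\le3$. Let $\mathcal Z_2$ and $\mathcal Z_3$ be the sets handled by rules 2 and 3. On them the minimum in $\Psi_\varepsilon$ is its second entry. Hence $\rho<\infty$ there, and

$$\frac{t^2}{n}\mathbb E_\mu[\rho^2s^2\mathbf 1_{\mathcal Z_2}]+\sum_{z\in\mathcal Z_3}\frac{t^2S_z^2}{m_z}\le j.\tag{4}$$

**Rule 1.** On the first imputed set, the integrand in $\Psi_\varepsilon(t)$ equals $th$. On the second,
$$\psi_z(t)\ge\log(q_z\cosh tH_z)\ge tH_z-2m_z-\log2\ge tH_z/2.$$
The total error is therefore at most $2\Psi_\varepsilon(t)/t\le2\varepsilon$.

**Rule 2.** Fix a group $G$. Let $X=\rho y\mathbf 1_{\mathcal Z_2\cap G}/n$, and let $\bar X$ be its clipped version, so that $|X-\bar X|\le tX^2$. In the Poisson model, the log moment generating function of the error on $G$, evaluated at $\pm t$, is
$$n\mathbb E_\mu\big[e^{\pm t\bar X}-1\mp tX\big]\le2nt^2\mathbb E_\mu X^2\le2j.$$
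Here we used $\mathbb E[y^2|z]\le s^2$ on rare pairs, and (4). By Markov's inequality and Lemma 2(i), the absolute error on $G$ exceeds $3\varepsilon$ with probability at most $4e^{-j}$.

**Rule 3.** On $\mathcal E$, every $z\in\mathcal Z_3$ has $|\tilde\theta_z-\theta_z|\le B_z$. If $H_z\le\varepsilon$, this follows from $H_z<8m_z/t$. If $H_z>\varepsilon$, then $e^{-2m_z}\le q_z\le T(\varepsilon)\le e^{-j}$, so $10\varepsilon=10j/t\le B_z$.

We next remove the dependence on the pilot. Let $V^\pm$ be $\pm(Y-\theta_z)$ clipped to $[-B_z,3B_z]$. Let $\bar V_z^\pm$ be its average over the observations at $z$, or 0 if there are none. Clipping is monotone in both endpoints, so on $\mathcal E$,
$$\pm(W_z-\theta_z)\mathbf 1(N_z>0)\le\bar V_z^\pm.$$
Consequently, on $\mathcal E$,
$$\pm\sum_{z\in\mathcal Z_3}(\gamma_zW_z-\theta_z)\le\sum_{z\in\mathcal Z_3}\gamma_z\bar V_z^\pm\ \pm\sum_{z\in\mathcal Z_3:\,H_z\le\varepsilon}\gamma_z\theta_z\big(q_z-\mathbf 1(N_z=0)\big).\tag{5}$$
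We bound both sums on the right without conditioning on $\mathcal E$. Put $\lambda=t/1800$.

For the first sum, work in the Poisson model of one group and drop the indices. We have $|V|\le3B$, $\mathbb EV\le S^2/B$ and $\mathbb EV^2\le S^2$. Let $u=\lambda\gamma\le t/600$, so that $u|V|\le m/10$.

- Given $N=k>m/2$, the inequality $e^w\le1+w+w^2$ for $|w|\le1$ gives $\mathbb E[e^{u\bar V}|N]\le\exp(uS^2/B+2u^2S^2/m)$.
- Given $N=k\le m/2$, the inequality $e^w\le1+w+w^2e^{|w|}$ gives $\mathbb E[e^{u\bar V}|N]\le1+uS^2/B+u^2S^2e^{m/10}$.

The second case has probability at most $e^{-m/8}$, and $e^{-m/40}\le40/m$. Thus
$$\mathbb Ee^{u\bar V}\le\exp\big(uS^2/B+42u^2S^2/m\big)\le\exp(t^2S^2/m).$$
By independence, (4) and Lemma 2(i), the sum over the group exceeds $2j/\lambda=3600\varepsilon$ with probability at most $2e^{-j}$.

For the second sum, return to the original model and separate the pairs by the sign of $\theta_z$. If $I,I'$ are independent Bernoulli($q$) variables, then
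$$\mathbb Ee^{w(I-q)}\le\mathbb Ee^{w(I-I')}\le1+2q(\cosh w-1)\le1+q(\cosh2w-1).$$
Apply this with $|2w|=2\lambda\gamma_z|\theta_z|\le tH_z$. By negative association, each of the two partial sums has log moment generating function at $\pm\lambda$ at most $\Psi_\varepsilon(t)\le j$. Each exceeds $3600\varepsilon$ in absolute value with probability at most $2e^{-j}$.

A union bound over the groups, the signs and $\mathcal E^c$ completes the proof. ∎

### B.2 Proof of Theorem 1(a)

For each integer $j\ge1$, let $e_j=\inf\{\varepsilon>0:F(\varepsilon)\le e^{-j}\}$, which is finite. We construct a closed interval $I_j$ of length at most $4C_1e_j$ that misses $v$ with probability at most $C_1e^{-j}$. We may assume $C_1\ge1$.

If $e_j>0$, choose $\varepsilon_j\le2e_j$ with $F(\varepsilon_j)\le e^{-j}$ and apply Theorem 2.

If $e_j=0$, then (2) shows that $\mathbb E_\pi\min\{th,t^2\rho s^2/n\}\le j$ for arbitrarily large $t$. Hence $\min\{h,s\}=0$ holds $\pi$-almost surely. So the rare pairs contribute nothing, and every frequent pair with $H_z>0$ is noiseless. These pairs also satisfy $\sum q_z\le e^{-j}$, because $T(\varepsilon)\le e^{-j}$ for arbitrarily small $\varepsilon$. The data thus reveal $v$ exactly with probability at least $1-e^{-j}$, and $I_j$ can be a single point.

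Take the least $j_0$ for which $\bigcap_{j\ge j_0}I_j$ is nonempty, and estimate $v$ by the left endpoint of this intersection. Use 0 if there is no such $j_0$. Adding $\mathbb E_\pi[h]$ gives $\hat v_*$.

Suppose $F(\varepsilon)\le e^{-k}$ for an integer $k\ge1$. With probability at least $1-2C_1e^{-k}$, all $I_j$ with $j\ge k$ contain $v$. Then $j_0\le k$ and the estimate lies in $I_k$, so its error is at most $4C_1\varepsilon$. Take the largest such $k$, or let $k\to\infty$ if $F(\varepsilon)=0$. If $F(\varepsilon)>1/e$, the claim is trivial. ∎

## C Proofs of the lower bounds

### C.1 Errors caused by one pair

**Proposition 1.** *For every $\varepsilon>0$ there is a prior $\Pi^T$ with $\mathrm{err}(\Pi^T,c\varepsilon)\ge c\min\{1,T(\varepsilon)\}$. If all $p_z\le1/2$, the prior can be chosen independently of $\varepsilon$.*

*Proof.* **Step 1: one pair.** Fix $z\in\mathcal F$ and $0<\Delta\le H_z$. Let $\Pi_{z,\Delta}$ be uniform on the two laws of $Y$ that are supported on $\pm\sqrt{S_z^2+\Delta^2}$ and have means $\pm\Delta$. Both have variance $S_z^2$. We claim that
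$$\mathrm{err}(\Pi_{z,\Delta},\varepsilon')\ge g_z(3\Delta)/4\qquad\text{for }\varepsilon'<\Delta.\tag{6}$$
It suffices to show that, given $N_z=k$, every test of the sign of the mean errs with probability at least $\frac14(1+9u^2)^{-\lceil k/2\rceil}$, where $u=\Delta/S_z$. The case $S_z=0$ is immediate.

If $u\le1$, the Hellinger affinity of one observation is $(1+u^2)^{-1/2}$. The error is at least $\frac14(1+u^2)^{-k}$, and $(1+u^2)^2\le1+3u^2$.

If $u>1$, each observation has the wrong sign with probability at least $1/(4(1+u^2))\ge1/(8u^2)$. The optimal test is a majority vote with fair ties. It errs with probability at least 1/2 when the first $\lceil k/2\rceil$ signs are wrong. This proves (6).

**Step 2: many pairs.** Let $\Pi$ be a product of priors $\Pi_z$, each acting on one frequent pair. We claim that
$$\mathrm{err}(\Pi,\varepsilon'/2)\ge\tfrac18\min\Big\{1,\sum_z\mathrm{err}(\Pi_z,\varepsilon')\Big\}.\tag{7}$$
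Draw a conditionally independent copy $(\theta_z')$ from the posterior, and put $v'=\sum\theta'_z$. Given the data, the differences $\theta_z-\theta_z'$ are independent and symmetric. The triangle inequality and Lévy's inequality give, for any $\hat v$,
$$2\mathbb P(|\hat v-v|>\varepsilon'/2)\ge\mathbb P(|v-v'|>\varepsilon')\ge\tfrac12\mathbb P\big(\max_z|\theta_z-\theta_z'|>\varepsilon'\big).$$
Let $b_z(k)$ be the Bayes error for $\theta_z$ at radius $\varepsilon'$ from $k$ observations. It is nonincreasing in $k$. Given the counts, the events $|\theta_z-\theta'_z|>\varepsilon'$ are independent. Their probabilities are at least $b_z(N_z)$, because $\theta'_z$ is a randomized estimator. By negative association, the probability that none occurs is at most
$$\prod_z\big(1-\mathbb Eb_z(N_z)\big)\le\exp\Big(-\sum_z\mathrm{err}(\Pi_z,\varepsilon')\Big).$$
This proves (7). Taking $\Pi_z=\Pi_{z,\varepsilon/3}$ for all frequent $z$ with $H_z>\varepsilon$, and $\varepsilon'=\varepsilon/4$, proves the first assertion.

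**Step 3: all scales.** By (7), it remains to find, for each frequent pair with $p\le1/2$ and $H>0$, one prior $\Pi_z$ such that
$$\mathrm{err}(\Pi_z,\varepsilon/12)\ge c\,g(\varepsilon)\qquad\text{for all }\varepsilon<H.\tag{8}$$
We drop the index $z$ from the scalars. By (6), $\Pi_{z,H}$ has error at least $q/4$ at these radii. This suffices if $S=0$, and also if $m<1$, since then $q\ge e^{-2}$. So assume $S>0$ and $m\ge1$.

Put $\kappa(u)=(1+u^2)^{-1/2}$ and $\Gamma(u)=\mathbb E\kappa(u)^N=(1-p+p\kappa(u))^n$. The even values of $N$ contribute $\frac12[\Gamma(u)+(1-p-p\kappa(u))^n]$ to this expectation. Since $p\le1/2$, it follows that
$$\Gamma(u)/2\le g(uS)\le\Gamma(u).$$
Bernoulli's inequality also gives
$$\Gamma(u)/\Gamma(2u)\ge1+m\big(\kappa(u)-\kappa(2u)\big)\ge c\,m\min\{u^2,1/u\}.\tag{9}$$

Let $u_i=2^i/\sqrt m$ for $i\ge0$. For those $i$ with $u_i\le m$, put $w_i=1/(m\min\{u_i^2,1/u_i\})$. Then $w_i\le4^{-i}+u_i/m$, so $\sum w_i<4$. Let $\Pi_z$ give weight $w_i/8$ to $\Pi_{z,\min\{u_iS,H\}}$ and the remaining weight, at least 1/2, to $\Pi_{z,H}$.

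Fix $\varepsilon<H$ and let $u=\varepsilon/S$. If $u\ge m$, then $\Gamma(u)\le q(1+2p/u)^n\le e^2q$, and the component $\Pi_{z,H}$ gives (8).

If $u<m$, take the least $i$ with $u_i>u/12$. It satisfies $u_i\le m$. By (6), $\mathrm{err}(\Pi_z,\varepsilon/12)\ge w_i\Gamma(3u_i)/64$. If $i=0$, then $w_0=1$, and Jensen's inequality gives $\Gamma(3u_0)\ge e^{-9/2}$. If $i\ge1$, then $6u_i\le u$, and (9) gives $w_i\Gamma(3u_i)\ge c\Gamma(6u_i)\ge c\,g(\varepsilon)$. In both cases (8) holds. ∎

### C.2 Errors accumulated over many pairs

**Proposition 2.** *Let $\eta=1/1280$ and suppose $L(\varepsilon)<\infty$. Then either $T(\eta\varepsilon)\ge e^{-L(\varepsilon)-1}/4$, or there is a prior $\Pi_\varepsilon$ with*
$$\mathrm{err}(\Pi_\varepsilon,c\varepsilon)\ge c\,e^{-L(\varepsilon)/2}.$$

*Proof.* Put $\ell=L(\varepsilon)+1$ and $t=\ell/\varepsilon$. By (2), $\Psi_\varepsilon(t)>\ell$. Hence one of the following four quantities exceeds $\ell/4$:
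$$\mathbb E_\pi\min\Big\{th,\frac{t^2\rho\sigma^2}n\Big\},\qquad \mathbb E_\pi\Big[\mathbf 1_{\mathcal F^c}\min\Big\{th,\frac{t^2\rho h^2}n\Big\}\Big],\qquad \sum_{\substack{z\in\mathcal F\\ \eta\varepsilon<H_z\le\varepsilon}}\psi_z(t),\qquad \sum_{\substack{z\in\mathcal F\\ H_z\le\eta\varepsilon}}\psi_z(t).$$
We treat them in order.

**Case 1: reward noise.** Multiply the function $\min\{h,t\rho\sigma^2/n\}$ by a factor below 1 to obtain $\Delta$ with $\mathbb E_\pi\Delta=\varepsilon/4$. The Gaussian rewards $y\sim\mathcal N(\pm\Delta,\sigma^2)$ belong to the class and have $v=\pm\varepsilon/4$. With $0/0=0$, the divergence between the two data laws is
$$2n\mathbb E_\mu[\Delta^2/\sigma^2]\le2t\mathbb E_\mu[\rho\Delta]\le\ell/2.$$
The uniform prior on these two laws has error at least $\frac14e^{-\ell/2}$ at radius $\varepsilon/5$.

**Case 2: rare pairs.** Suppose first that some rare pair has $H_z>\eta\varepsilon$. Give it the deterministic reward $y=\pm h(z)$ with a uniform sign. The pair is unseen with probability at least 1/2, so the error at radius $\eta\varepsilon$ is at least 1/4.

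Now suppose there is no such pair. The function $\beta=\mathbf 1_{\mathcal F^c}\min\{1,t\rho h/n\}$ satisfies $\mathbb E_\pi[h\beta]>\varepsilon/4$. Round its positive values down to powers of two, and keep finitely many level sets on which the integral still exceeds $\varepsilon/8$. Cut these into finitely many blocks $b$ with
$$p_b:=\mu(b)\le\frac1{2n},\qquad H_b:=\mathbb E_\pi[h\mathbf 1_b]\le\eta\varepsilon.$$
This is possible because both measures are finite and every rare atom obeys these bounds. Scale the rounded values by a common factor below 1/5 to obtain numbers $\beta_b$ with $\sum H_b\beta_b=A:=\varepsilon/40$. Then $\beta_b\le1/5$ and $np_b\beta_b\le tH_b$, so $\sum np_b\beta_b^2\le\ell/40$.

Draw a uniform sign $\zeta$, and then independent signs $\xi_b$ with means $\zeta\beta_b$. Set $y=\xi_bh$ on block $b$, so that $v=\sum H_b\xi_b$. Block $b$ is seen with probability at most $np_b\le1/2$. By two applications of Markov's inequality, with probability at least $1-\frac23-\frac16=\frac16$ the sample $z_1,\dots,z_n$ satisfies
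$$\sum_{b\text{ unseen}}H_b\beta_b\ge A/4,\qquad\sum_{b\text{ seen}}\beta_b^2\le3\ell/20.$$

Condition on such a sample, and let $U=\sum_{b\text{ unseen}}H_b\xi_b$. The variable $\zeta U$ is independent of $\zeta$ and the seen signs. Since $H_b\le A/32$, Lemma 3 shows that it exceeds $A/8$ with probability at least 1/4.

Any estimator yields a guess $\hat U=\hat v-\sum_{b\text{ seen}}H_b\xi_b$, whose sign is a test of $\zeta$. Therefore $\zeta\hat U\le0$ with probability at least
$$\frac14\prod_{b\text{ seen}}(1-\beta_b^2)\ge\frac14e^{-\ell/2}.$$
When both events occur, $|\hat v-v|>A/8$. The error at radius $\varepsilon/320$ is thus at least $e^{-\ell/2}/96$.

**Case 3: large frequent pairs.** Each term satisfies $\psi_z(t)\le q_z(\cosh\ell-1)\le q_z\ell e^\ell$. Hence $T(\eta\varepsilon)\ge e^{-\ell}/4$, which is the first alternative.

**Case 4: small frequent pairs.** The dominant pair contributes at most $\eta\ell$ to the fourth quantity. So the terms from some one group sum to more than $\ell/16$. Give the corresponding pairs deterministic rewards $y=\xi_zh(z)$ with independent uniform signs, and work in the Poisson model.

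Let $M=\sum H_z\xi_z\mathbf 1(N_z=0)$. Given the data, $v-M$ is known and $M$ is symmetric. Every estimator therefore errs by more than $\varepsilon/128$ with probability at least $\mathbb P(M>\varepsilon/128)$.

The log moment generating function of $M$ is
$$\Lambda(u)=\sum\log\big(1+e^{-m_z}(\cosh uH_z-1)\big).$$
Since $e^{-m_z}\ge q_z$, convexity gives $\Lambda'(t)\ge\Lambda(t)/t>\varepsilon/16$. As $\Lambda'(0)=0$, some $u\in(0,t)$ has $\Lambda'(u)=\varepsilon/64$.

Let $dQ=e^{uM-\Lambda(u)}d\mathbb P$. Then $\mathrm{KL}(Q\|\mathbb P)\le u\Lambda'(u)\le\ell/64$. Under $Q$ the summands of $M$ are independent, with nonnegative means summing to $\varepsilon/64$. Lemma 3 gives $Q(M>\varepsilon/128)\ge1/4$, and (3) then gives $\mathbb P(M>\varepsilon/128)\ge e^{-\ell/16}/16$. By Lemma 2(ii), the error at this radius in the original model is at least $ce^{-\ell/2}$. ∎

### C.3 Proof of Theorem 1(b) and (c)

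We have $F(\varepsilon)\le\min\{1,T(\varepsilon)\}+e^{-L(\varepsilon)}$, so it suffices to match each term. Proposition 1 matches the first. The second vanishes if $L(\varepsilon)=\infty$. Otherwise Proposition 2 shows that it is matched either by Proposition 1 at scale $\eta\varepsilon$ or by $\Pi_\varepsilon$. This proves (b).

For (c), the prior $\Pi^T$ already serves all scales. For each integer $j\ge0$, let $E_j$ be the set of $\varepsilon$ with $j\le L(\varepsilon)<j+1$ for which the second alternative of Proposition 2 holds. This set is bounded by $2\mathbb E_\pi[h]$. If it is nonempty, choose $\varepsilon_j\in E_j$ with $\varepsilon_j\ge\frac12\sup E_j$.

Let $\Pi$ give weight $e^{-j/2}/6$ to each $\Pi_{\varepsilon_j}$ and the remaining weight, at least 1/2, to $\Pi^T$. For $\varepsilon\in E_j$, with $c$ the constant of Proposition 2,
$$\mathrm{err}(\Pi,c\varepsilon/2)\ge\frac{e^{-j/2}}6\,\mathrm{err}(\Pi_{\varepsilon_j},c\varepsilon_j)\ge\frac c6e^{-j-1/2}\ge\frac c{10}e^{-L(\varepsilon)}.$$
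The component $\Pi^T$ covers all other cases. ∎

## D Proofs of Corollary 2 and Equation (1)

**Corollary 2, lower bound.** Give the frequent pairs deterministic rewards $y=\pm h$ with independent uniform signs. The expected posterior variance of $v$ is $\sum_{\mathcal F}q_zH_z^2$, so $R_n$ is at least this large.

Next suppose $L(\varepsilon)\ge1$. Take $t=1/\varepsilon$ and $\Omega=\{th\le t^2\rho s^2/n\}$. By (2),
$$\frac{\mathbb E_\pi[h\mathbf 1_\Omega]}{\varepsilon}+\frac{\mathbb E_\pi[\rho s^2\mathbf 1_{\Omega^c}]}{n\varepsilon^2}\le1,$$
so $\omega_n\le\varepsilon$. Thus $F(\varepsilon)\ge1/e$ for all $\varepsilon<\omega_n$, and Theorem 1(b) gives $R_n\ge c\omega_n^2$.

**Corollary 2, upper bound.** Fix a set $\Omega$ for which the objective is finite, and estimate its contribution by 0. The error is at most $\mathbb E_\pi[h\mathbf 1_\Omega]$. On the rare pairs outside $\Omega$, use IPS with centered rewards. It is unbiased, with variance at most $\mathbb E_\pi[\rho s^2\mathbf 1_{\Omega^c\setminus\mathcal F}]/n$.

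At each frequent pair outside $\Omega$, use the average of $Y$ divided by $1-q_z$, or 0 if the pair is unseen. Since $\mathbb E[\mathbf 1(N_z>0)/N_z]\le2/m_z$, the reward noise contributes at most
$$18\sum_{z\in\mathcal F\setminus\Omega}\frac{S_z^2}{m_z}=\frac{18}n\mathbb E_\pi[\rho s^2\mathbf 1_{\mathcal F\setminus\Omega}]$$
to the mean square. The remaining error is $\sum\theta_z(q_z-\mathbf 1(N_z=0))/(1-q_z)$. Split this sum by the sign of $\theta_z$. Negative correlation within each part bounds its mean square by $18\sum q_zH_z^2$. Combining the parts proves the claim. ∎

**Equation (1).** Write $u=t/K$. In this example,
$$\Psi_\varepsilon(t)=\min\{t,t^2\sigma^2/n\}+K\log\big(1+q(\cosh u-1)\big).$$
Since $\cosh u-1\le u(e^u-1)$, we have $\Psi_\varepsilon(t)\le t\varepsilon$ whenever $t\le n\varepsilon/(2\sigma^2)$ and $u\le\log(1+\varepsilon/(2q))$.

Conversely, suppose $\Psi_\varepsilon(t)\le t\varepsilon$ with $\varepsilon\le1/2$. Then $t\le n\varepsilon/\sigma^2$, and
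$$\tfrac q2(e^{u/2}-1)^2\le q(\cosh u-1)\le e^{\varepsilon u}-1\le2\varepsilon(e^{u/2}-1).$$
Hence $u\le2\log(1+4\varepsilon/q)$. These two bounds give (1). ∎
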